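# Between compactness and smallness: the exact solvability threshold for variational-hemivariational inequalities with a sign condition in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard existence theorems for elliptic variational-hemivariational inequalities assume either compactness of the linear operator $\chi$ through which the superpotential acts, or a smallness condition $\alpha\|\chi\|^2<m$. We determine how far both assumptions can be relaxed for superpotentials on a finite measure space whose generalized gradients grow linearly and satisfy a sign condition. The answer involves a constant $\kappa(\chi)$ that records oscillation and ignores concentration. For every bounded linear $\chi$ from a Hilbert space into $L^2$, all such problems with strong monotonicity constant $m$ and relaxed monotonicity constant $\alpha$ are solvable if and only if $\alpha\kappa(\chi)^2\le m$. Above this threshold, existence fails already for $m$ times the identity, one fixed smooth superpotential, and a suitable constraint and load. In a reflexive Banach space that carries a hemicontinuous, uniformly monotone operator of power type, solvability for all data without a smallness condition is equivalent to compactness of $\chi$ into $L^1$. As an application, we treat a frictional contact problem with a nonmonotone pressure law.

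**MSC:** 47J20; 47H05; 49J40; 49J52; 74M15

**Keywords:** Hemivariational inequality; Smallness condition; Compactness in measure; Young measure; Nonexistence

## 1 Introduction

This paper concerns variational-hemivariational inequalities that couple a monotone operator $A$, an extended real-valued convex function $f$, and a nonconvex superpotential $j$ acting through a linear operator $\chi:V\to L^2(D;\mathbb R^d)$. Gwinner [10] derives two existence theorems for such problems from the Fan-KKM principle. In [10, Theorem 6.1], as in the classical theory [17], $\chi$ is compact, and $j$ only has to satisfy a growth condition and a sign condition. In [10, Theorem 6.2], compactness is replaced by a smallness condition. For integral superpotentials it is used in the form
$$\alpha\|\chi\|^2<m, \tag{1}$$
where $m$ is the strong monotonicity constant of $A$ and $\alpha$ is the relaxed monotonicity constant of $j$. The two hypotheses are contrasted in [10, Remark 6.2]. Smallness conditions of this kind underlie [11, 16, 20] and remain in use; see [13, 21]. We ask how far the two hypotheses can be weakened for a given $\chi$, while keeping the growth and sign conditions.

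A weakly convergent sequence in $L^2$ can fail to converge strongly by oscillation or by concentration. We introduce a constant $\kappa(\chi)$ that measures only oscillation. It is at most the essential norm of $\chi$ and can be strictly smaller. Our main result, Theorem 5.2, states that in a Hilbert space all problems with constants $m$ and $\alpha$ are solvable if and only if
$$\alpha\,\kappa(\chi)^2\le m. \tag{2}$$

The main work is to prove necessity *for every* $\chi$. The problems are coercive, so all their finite-dimensional approximations are solvable, and nothing is known about $\chi$ except the value of $\kappa(\chi)$. Using the central limit theorem, we find an infinite-dimensional subspace on which the nonlinear term is a scalar multiple of the unknown, up to an error whose coordinates decay as fast as we wish. This precision allows us to exclude all solutions by a spectral argument.

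In reflexive Banach spaces we show that the compactness assumption of [10, Theorem 6.1] can be weakened to compactness into $L^1$, and no further. For isotropic elasticity with Lamé constants $\lambda,\mu$ and a nonmonotone pressure law, (2) becomes $\alpha\le\lambda+2\mu$. In comparison, (1) requires $\alpha<\lambda+\mu$ as soon as the body has a flat unclamped piece of boundary.

Section 2 introduces the problem and the constant $\kappa(\chi)$. In Sect. 3 we prove an existence theorem for extended real-valued equilibria, which yields the sufficiency of (2) in Sect. 4. Section 5 proves necessity. Section 6 treats unconstrained problems and reflexive Banach spaces, and Sect. 7 contains the application. Section 8 lists some remaining questions.

## 2 A class of variational-hemivariational inequalities and the oscillation constant of a linear operator

Throughout, $V$ is a real reflexive Banach space and $\rightharpoonup$ denotes weak convergence. A Hilbert space is identified with its dual. The set $D$ is a Borel subset of a Euclidean space with a finite Borel measure $ds$. We write $L^q=L^q(D;\mathbb R^d)$, with norm $\|\cdot\|_q$, and fix a bounded linear operator $\chi:V\to L^2$.

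The data are a closed convex set $C\subset V$, a convex lower semicontinuous (l.s.c.) function $f:C\to(-\infty,+\infty]$ with $f\not\equiv+\infty$, a load $l\in V^*$, and $A$, $j$ as follows.

**[A]** $A:V\to V^*$ is hemicontinuous, and there are $m>0$, $p>1$ with $\langle Av-Aw,v-w\rangle\ge m\|v-w\|^p$ for all $v,w\in V$.

**[J]** $j:D\times\mathbb R^d\to\mathbb R$ is measurable in the first variable and locally Lipschitz in the second. There are $c_1,c_2>0$ such that for almost all $s$, all $\xi$, and all $\eta\in\partial j(s,\xi)$,
$$|\eta|\le c_1(1+|\xi|),\qquad \eta\cdot\xi\ge-c_2|\xi|.$$

Here $\partial j$ and $j^0$ are Clarke's generalized gradient and directional derivative [7]. These are the conditions on $A$ and $j$ in [10, Theorem 6.1]. At times we also assume relaxed monotonicity:

**[J$_\alpha$]** $j^0(s,\xi;\zeta-\xi)+j^0(s,\zeta;\xi-\zeta)\le\alpha|\xi-\zeta|^2$ for almost all $s$ and all $\xi,\zeta$.

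Put
$$\varphi(u,v)=\int_D j^0(s,\chi u;\chi v-\chi u)\,ds .$$
We study the following problem: find $u\in C$ such that
$$\langle Au-l,v-u\rangle+\varphi(u,v)+f(v)\ge f(u)\qquad\forall v\in C. \tag{3}$$

The bifunction $\varphi$ vanishes on the diagonal and is convex and continuous in $v$. Condition [J] gives
$$j^0(s,\xi;\zeta-\xi)\le c_1(1+|\xi|)|\zeta|+c_2|\xi|. \tag{4}$$
We also recall that a monotone hemicontinuous operator on $V$ is locally bounded and norm-to-weak continuous [24, Proposition 26.4].

**Definition 2.1** The *oscillation constant* of $\chi$ is
$$\kappa=\kappa(\chi)=\sup\Big\{\limsup_{n\to\infty}\big\|\min(|\chi v_n|,M)\big\|_2:\ M>0,\ v_n\rightharpoonup0,\ \|v_n\|\le1\Big\}.$$

Let $\|\chi\|_e$ denote the essential norm, that is, the distance from $\chi$ to the compact operators.

**Lemma 2.1**

(a) *If $v_n\rightharpoonup0$ and $M>0$, then $\limsup\|\min(|\chi v_n|,M)\|_2\le\kappa\limsup\|v_n\|$.*

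(b) $\kappa\le\|\chi\|_e\le\|\chi\|$.

(c) *$\kappa=0$ if and only if $\chi:V\to L^1$ is compact.*

*Proof* For (a), take any $\rho>\limsup\|v_n\|$ and apply the definition to $v_n/\rho$ and $M/\rho$. Part (b) holds because compact operators map weakly null sequences to null sequences.

By (a), $\kappa=0$ means that $\chi v_n\to0$ in measure whenever $v_n\rightharpoonup0$. For sequences bounded in $L^2$, convergence in measure and in $L^1$ coincide. Since $V$ is reflexive, (c) follows. □

**Example 2.1** Let $\Omega=\{0<x_1<1,\ |x_2|<x_1^2\}$. The trace map $H^1(\Omega)\to L^2(\partial\Omega)$ is bounded but not compact [18]. It is compact after any neighborhood of the cusp is removed from $\partial\Omega$. Hence $\kappa=0<\|\chi\|_e$.

A bounded sequence $(y_n)$ in $L^2$ *generates* a measurable family $(\nu_s)_{s\in D}$ of probability measures on $\mathbb R^d$ if
$$\int_D a\,h(y_n)\,ds\to\int_D a(s)\int h\,d\nu_s\,ds\qquad\forall a\in L^1(D),\ h\in C_0(\mathbb R^d).$$
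We use the two basic facts on such Young measures; see [22].

**(Y1)** Every bounded sequence in $L^2$ has a subsequence that generates some $(\nu_s)$.

**(Y2)** If $(y_n)$ generates $(\nu_s)$, $H$ is a Carathéodory function, and the sequence $H(\cdot,y_n)$ is uniformly integrable, then $\int_DH(s,y_n)\,ds\to\int_D\int H(s,\xi)\,d\nu_s(\xi)\,ds$.

We also use a consequence of the Gram–Schmidt process.

**(O)** If $x_n\rightharpoonup0$ in a Hilbert space and $\|x_n\|\to c>0$, then, after passing to a subsequence, $\|x_n-co_n\|\to0$ for some orthonormal sequence $(o_n)$.

**Lemma 2.2** *Let $0<k<\kappa$. There are unit vectors $v_n\rightharpoonup0$ such that $(\chi v_n)$ generates a family $(\nu_s)$ with mean zero and*
$$k^2<\sigma^2:=\int_D\int|\xi|^2\,d\nu_s\,ds<\infty .$$
*If $V$ is a Hilbert space, $(v_n)$ can be chosen orthonormal.*

*Proof* Choose $M$ and $v_n\rightharpoonup0$ with $\|v_n\|\le1$ and $\liminf\|\min(|\chi v_n|,M)\|_2>k$. Then $\liminf\|v_n\|>0$. The strict inequality survives normalization, and in a Hilbert space it survives the modification (O).

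Now apply (Y1). By (Y2) with integrands linear in $\xi$, the mean of $\nu_s$ is the weak limit of $\chi v_n$, which is zero. By (Y2) with the integrands $\min(|\xi|,M')^2$ and monotone convergence as $M'\to\infty$, we get $k^2<\sigma^2\le\|\chi\|^2$. □

## 3 Existence of extended real-valued equilibria with asymptotically monotone bifunctions

We call $\psi:V\times V\to\mathbb R$ a *lower order term* if it has the following properties:

- it vanishes on the diagonal and is convex in the second argument;
- it is weakly sequentially upper semicontinuous (u.s.c.) in the first argument;
- $\sup_u\psi(u,v)/(1+\|u\|)<\infty$ for every $v$.

A sum of two lower order terms is again a lower order term.

**Theorem 3.1** *Let $C$ and $f$ be as above, and let $\psi$ be a lower order term. Suppose that $\Phi:V\times V\to\mathbb R$ vanishes on the diagonal and satisfies:*

($E_1$) *$\Phi(u,\cdot)$ is convex and l.s.c., and $\Phi(\cdot,v)$ is u.s.c. in the norm topology.*

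($E_2$) *There are $m>0$, $p>1$, and for each $v$ a constant $c_v$, such that $\Phi(u,v)\le c_v(1+\|u\|)-m\|u-v\|^p$ for all $u$.*

($E_3$) *There is $c_0\ge0$ such that whenever $u_n\rightharpoonup u$ and $z\in V$,*
$$\limsup_{n\to\infty}\,[\Phi(u_n,z)+\Phi(z,u_n)]\le c_0\|z-u\|^2 .$$

*Then there exists $u\in C$ with $\Phi(u,v)+\psi(u,v)+f(v)\ge f(u)$ for all $v\in C$.*

*Proof* 1) Fix $v_0\in\operatorname{dom}f$, and let $N$ be a finite subset of $\operatorname{dom}f$ containing $v_0$. On $\operatorname{Conv}N$, the real-valued bifunction
$$\Theta(u,v)=\Phi(u,v)+\psi(u,v)+f(v)-f(u)$$
is u.s.c. in $u$, convex in $v$, and zero on the diagonal. Ky Fan's inequality [8] gives $u_N\in\operatorname{Conv}N$ with $\Theta(u_N,\cdot)\ge0$ on $\operatorname{Conv}N$. Testing with $v_0$ yields
$$f(u_N)+m\|u_N-v_0\|^p\le c(1+\|u_N\|),$$
with $c$ independent of $N$. Since $f$ has a continuous affine minorant, the $u_N$ are bounded and the values $f(u_N)$ are bounded above.

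The weak closures of the sets $U_N=\{u_{N'}:N'\supset N\}$ are weakly compact and have the finite intersection property. They therefore have a common point $u$, and $u\in\operatorname{dom}f$.

2) Let $v\in\operatorname{dom}f$ and $N=\{v_0,u,v\}$. In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set [4, Proposition 7.2]. Hence there are $u_n\in U_N$ with $u_n\rightharpoonup u$.

For $t\in(0,1)$ put $z=u+t(v-u)$. The inequality $\Theta(u_n,z)\ge0$ can be written as
$$\Phi(z,u_n)+f(u_n)\le[\Phi(u_n,z)+\Phi(z,u_n)]+\psi(u_n,z)+f(z).$$
We pass to the limit and use the convexity of $\psi(u,\cdot)$ and $f$. This gives
$$\Phi(z,u)\le t\big[\psi(u,v)+f(v)-f(u)+c_0t\|v-u\|^2\big].$$
On the other hand, $0=\Phi(z,z)\le(1-t)\Phi(z,u)+t\Phi(z,v)$. Combine the two inequalities, divide by $t$, and let $t\to0$. By ($E_1$) we obtain $\Theta(u,v)\ge0$. □

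Step 1 is the argument of Brézis, Nirenberg, and Stampacchia [3]. Step 2 is the Minty argument of [10, Proposition 3.2], which tolerates the quadratic error in ($E_3$).

## 4 Variational-hemivariational inequalities up to the threshold. An equilibrium approach

**Lemma 4.1** *If $(u_n)$ is bounded and $\chi u_n\to\chi u$ in measure, then $\limsup\varphi(u_n,v)\le\varphi(u,v)$ for all $v$. In particular, $\varphi(\cdot,v)$ is u.s.c. in the norm topology, and $\varphi$ is a lower order term if $\kappa=0$.*

*Proof* Pass to a subsequence that realizes the upper limit and along which $\chi u_n$ converges almost everywhere. By (4), the integrands are bounded above by $c_1(1+|\chi u_n|)|\chi v|+c_2|\chi u_n|$. These majorants are uniformly integrable and converge almost everywhere, hence in $L^1(D)$. Since $j^0(s,\cdot\,;\cdot)$ is u.s.c. [7, Proposition 2.1.1], Fatou's lemma gives the first claim. The growth bound required of a lower order term follows from (4). □

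The next estimate shows that concentration does not contribute to the loss of monotonicity.

**Lemma 4.2** *Assume [J] and [J$_\alpha$]. If $u_n\rightharpoonup u$ and $\|u_n-u\|\to\rho$, then for all $z\in V$,*
$$\limsup_{n\to\infty}\,[\varphi(u_n,z)+\varphi(z,u_n)]\le\alpha\kappa^2\rho^2+\alpha\|\chi(z-u)\|_2^2 .$$

*Proof* Write $y_n=\chi u_n$, $y=\chi u$, $\zeta=\chi z$, $x_n=y_n-y$, and $E_n=\{|x_n|>M\}$. Outside $E_n$, the integrand of $\varphi(u_n,z)+\varphi(z,u_n)$ is at most $\alpha|x_n+y-\zeta|^2$. On $E_n$, two applications of (4) bound it by $c(1+|\zeta|)(1+|y_n|)$. Hence
$$\varphi(u_n,z)+\varphi(z,u_n)\le\alpha\|\min(|x_n|,M)\|_2^2+\alpha\|y-\zeta\|_2^2+2\alpha\int_Dx_n\cdot(y-\zeta)\,ds+\int_{E_n}q_n\,ds,$$
where $q_n=2\alpha|x_n||y-\zeta|+c(1+|\zeta|)(1+|y_n|)$.

The upper limit of the first term is at most $\alpha\kappa^2\rho^2$ by Lemma 2.1(a). The third term tends to zero. Each summand of $q_n$ is a fixed square integrable function times a sequence bounded in $L^2(D)$, so $(q_n)$ is uniformly integrable. Since $\operatorname{meas}E_n\le\|x_n\|_2^2/M^2$, the last term tends to zero as $M\to\infty$, uniformly in $n$. □

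**Theorem 4.1** *Assume [A] and [J]. Problem (3) has a solution in each of the following cases:*

(a) *$\kappa=0$;*

(b) *$p=2$, [J$_\alpha$] holds, and $\alpha\kappa^2<m$;*

(c) *$V$ is a Hilbert space, $p=2$, [J$_\alpha$] holds, and $\alpha\kappa^2\le m$.*

*This remains true if a lower order term is added to the left-hand side of (3).*

*Proof* In case (a), take $\Phi(u,v)=\langle Au-l,v-u\rangle$. It satisfies ($E_1$)–($E_3$) with $c_0=0$, and $\varphi$ is a lower order term by Lemma 4.1. Thus Theorem 3.1 applies.

In cases (b) and (c), take $\Phi(u,v)=\langle Au-l,v-u\rangle+\varphi(u,v)$. Lemma 4.1 gives ($E_1$), and [A] together with (4) gives ($E_2$).

To verify ($E_3$), pass to a subsequence that realizes the upper limit and satisfies $\|u_n-u\|\to\rho$. Put $h=\|z-u\|$. By Lemma 4.2, the upper limit is at most
$$-m\liminf\|u_n-z\|^2+\alpha\kappa^2\rho^2+\alpha\|\chi\|^2h^2 .$$
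In case (c) we have $\|u_n-z\|^2\to\rho^2+h^2$, so $c_0=\alpha\|\chi\|^2$ works. In case (b) we have $\liminf\|u_n-z\|^2\ge\rho^2-2\rho h$. Maximizing over $\rho$ shows that $c_0=\alpha\|\chi\|^2+m^2/(m-\alpha\kappa^2)$ works. □

**Remark 4.1**

1) Case (a) is an abstract form of a known device. Convergence almost everywhere and sign conditions have long been used in place of compact embeddings [5, 23]. The separation of oscillation from concentration is also classical [9, 12]. We know of no earlier form of (b) and (c), or of the converse statements below.

2) Unlike [10, Theorem 6.2], Theorem 4.1 needs the sign condition in [J] and does not assert uniqueness. For uniqueness, $\|\chi\|$ remains the correct constant. Indeed, let $V$ be a Hilbert space and suppose $\alpha\|\chi v\|_2^2>m\|v\|^2$. Take $A=mI$, $j(\xi)=-\alpha\sqrt{1+|\xi|^2}$, $f=0$, $l=0$, and $C=\mathbb Rv$. Then both $0$ and a nonzero minimizer of the energy on $C$ solve (3).

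## 5 Nonexistence above the threshold in a Hilbert space

In this section $V$ is a Hilbert space, and $j$ is independent of $s$ and satisfies:

**[S]** $j\in C^3(\mathbb R^d)$ has bounded derivatives of orders $1,2,3$, and $\nabla^2j(0)=-\alpha I$.

The model case is
$$j_\alpha(\xi)=-\alpha\sqrt{1+|\xi|^2},$$
which satisfies [S], [J], and [J$_\alpha$]. Under [S] we have $\varphi(u,v)=\langle G(u),v-u\rangle$, where $G(u)=\chi^*\nabla j(\chi u)$ is bounded on $V$.

### 5.1 A subspace on which the nonlinearity is almost radial

**Lemma 5.1** *Let $0<k<\kappa$. There is an orthonormal sequence $(z_n)$ in $V$ such that $(\chi z_n)$ generates a family $(\gamma_s)$ of centered, possibly degenerate, Gaussian measures whose covariance matrices $\Sigma(s)$ satisfy $k^2<\int_D\operatorname{tr}\Sigma\,ds<\infty$.*

*Proof* Take the orthonormal sequence $(v_n)$ and the family $(\nu_s)$ of Lemma 2.2. Let $\Sigma(s)$ be the covariance of $\nu_s$, and let $\gamma_s$ be the centered Gaussian measure with this covariance. Let $\nu_s^N$ be the law of $N^{-1/2}(X_1+\dots+X_N)$, where the $X_i$ are independent with law $\nu_s$.

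For $a\in L^1(D)$ and $h\in C_0(\mathbb R^d)$, we apply (Y2) $N$ times and get
$$\lim_{n_1\to\infty}\cdots\lim_{n_N\to\infty}\int_Da\,h\Big(N^{-1/2}\sum_{i=1}^N\chi v_{n_i}\Big)ds=\int_Da\int h\,d\nu_s^N\,ds .$$
By the central limit theorem and dominated convergence, the right-hand side tends to $\int_Da\int h\,d\gamma_s\,ds$ as $N\to\infty$.

Let $(a_r,h_r)$ be a dense sequence in $L^1(D)\times C_0(\mathbb R^d)$. Given $z_1,\dots,z_{n-1}$, choose first $N$ and then indices $n_1<\dots<n_N$, larger than all those used before, such that $z_n=N^{-1/2}\sum_iv_{n_i}$ satisfies
$$\Big|\int_Da_rh_r(\chi z_n)\,ds-\int_Da_r\int h_r\,d\gamma_s\,ds\Big|\le\frac1n\qquad(r\le n).$$
Then $(z_n)$ is orthonormal, and $(\chi z_n)$ generates $(\gamma_s)$. □

With $\Sigma$ as in Lemma 5.1, define
$$\Lambda(u)=-\int_D\nabla^2j(\chi u):\Sigma\,ds .$$
This function is bounded and continuous on $V$, and $\Lambda(0)=\alpha\int_D\operatorname{tr}\Sigma\,ds$.

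**Lemma 5.2** *Let $R>0$, and let $(\varepsilon_n)$ be any sequence of positive numbers. There is a subsequence $(w_n)$ of $(z_n)$ such that every $u$ in its closed linear span with $\|u\|\le R$ satisfies*
$$|\langle G(u)+\Lambda(u)u,\,w_n\rangle|\le\varepsilon_n\qquad\forall n. \tag{5}$$

*Proof* 1) Put $g=\nabla j$ and $B=\nabla^2j$. For $\tau\ge0$ let
$$g_\tau(s,\xi)=\int g(\xi+\sqrt\tau\,\zeta)\,d\gamma_s(\zeta),$$
and define $B_\tau$ in the same way. The convolution rule for Gaussian measures and Gaussian integration by parts give, for $t\in\mathbb R$,
$$\int g_\tau(s,\xi+t\zeta)\,d\gamma_s(\zeta)=g_{\tau+t^2}(s,\xi),$$
$$\int g_\tau(s,\xi+t\zeta)\cdot\zeta\,d\gamma_s(\zeta)=t\,B_{\tau+t^2}(s,\xi):\Sigma(s).$$
The first identity holds for $B$ as well. Define
$$G(v,\tau;w)=\int_Dg_\tau(s,\chi v)\cdot\chi w\,ds,\qquad \Lambda(v,\tau)=-\int_DB_\tau(s,\chi v):\Sigma\,ds,$$
so that $G(v,0;w)=\langle G(v),w\rangle$ and $\Lambda(v,0)=\Lambda(v)$.

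Since $g$ and $B$ are bounded, (Y2) applies. As $i\to\infty$, it yields
$$G(v+tz_i,\tau;w)\to G(v,\tau+t^2;w), \tag{6}$$
$$\Lambda(v+tz_i,\tau)\to\Lambda(v,\tau+t^2), \tag{7}$$
$$G(v+tz_i,\tau;z_i)\to-t\,\Lambda(v,\tau+t^2). \tag{8}$$

2) Put $e=|\chi(v-v')|+|\sqrt\tau-\sqrt{\tau'}|(\operatorname{tr}\Sigma)^{1/2}$. The functions $g$ and $B$ are bounded and Lipschitz. Hence, for $\|w\|\le1$,
$$|G(v,\tau;w)-G(v',\tau';w)|\le c\|e\|_2,$$
$$|\Lambda(v,\tau)-\Lambda(v',\tau')|\le c\int_D\min(1,e)\operatorname{tr}\Sigma\,ds .$$
Both bounds tend to zero with $\|e\|_2$. Thus the left-hand sides of (6)–(8) are equicontinuous in $(v,t,\tau)$, and the three limits are uniform on norm compact sets of these parameters.

3) Choose $\delta_k>0$ with $(1+R)\sum_{k\ge n}\delta_k\le\varepsilon_n$ for all $n$. Given $w_1,\dots,w_{n-1}$, let $w_n=z_i$, where $i$ exceeds the previous indices and is so large that the errors in (6)–(8) are at most $\delta_n$ whenever
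$$v\in\operatorname{span}\{w_1,\dots,w_{n-1}\},\quad\|v\|\le R,\quad|t|\le R,\quad0\le\tau\le R^2,$$
and, in (6), $w\in\{w_1,\dots,w_{n-1}\}$.

Now let $u=\sum t_kw_k$ with $\|u\|\le R$. Put $u_n=\sum_{k\le n}t_kw_k$ and $\tau_n=\sum_{k>n}t_k^2$. Then $\tau_{k-1}=\tau_k+t_k^2$, and therefore
$$|G(u_k,\tau_k;w_n)-G(u_{k-1},\tau_{k-1};w_n)|\le\delta_k\qquad(k>n),$$
$$|G(u_n,\tau_n;w_n)+t_n\Lambda(u_{n-1},\tau_{n-1})|\le\delta_n,$$
$$|\Lambda(u_k,\tau_k)-\Lambda(u_{k-1},\tau_{k-1})|\le\delta_k\qquad(k\ge n).$$
Since $(u_k,\tau_k)\to(u,0)$, summation over $k$ gives
$$|\langle G(u),w_n\rangle+t_n\Lambda(u)|\le(1+R)\sum_{k\ge n}\delta_k\le\varepsilon_n .$$
This is (5). □

### 5.2 Two unsolvable problems and the exact threshold

**Theorem 5.1** *Let $V$ be a Hilbert space, let $\alpha\kappa^2>m>0$, and let $j$ satisfy [S]. There are a closed subspace $W\subset V$ and a load $l$ such that (3) with $f=0$ has no solution in either of the following cases:*

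(a) *$A=mI$, and $C$ is a suitable closed bounded ellipsoid in $W$;*

(b) *$C=W$, and $A$ is a suitable bounded self-adjoint linear operator with $A\ge mI$.*

*Proof* 1) Apply Lemma 5.1 with $k=\sqrt{m/\alpha}$. Then $\delta_0:=\frac23(\Lambda(0)-m)>0$. Put $R=(2+\sup_V\|G\|)/m$. Choose $\rho\in(0,R]$ so small that $\varepsilon:=\delta_0\rho\le1$ and
$$\delta_0\le\Lambda(u)-m\le2\delta_0\qquad\text{for }\|u\|\le\rho. \tag{9}$$

Let $(e_n)$ be the orthonormal basis of $L^2(0,1)$ obtained from $x,x^2,x^3,\dots$ by the Gram–Schmidt process. There are constants $b_n>0$ with $|e_n(x)|\le b_nx$ on $[0,1]$. Apply Lemma 5.2 with $\varepsilon_n=2^{-n}\varepsilon/b_n$. Let $W$ be the closed linear span of the $w_n$, and let $P$ be the orthogonal projection onto $W$.

We identify $W$ with $L^2(0,1)$ through $w_n\mapsto e_n$ and take $l(x)=2\varepsilon x$. For $u\in W$ with $\|u\|\le R$, (5) shows that the function $PG(u)+\Lambda(u)u$ is bounded in absolute value by $\sum\varepsilon_nb_nx=\varepsilon x$. Hence
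$$l-PG(u)=\Lambda(u)u+r_u,\qquad\text{where}\quad\varepsilon x\le r_u(x)\le3\varepsilon x\ \text{ a.e.} \tag{10}$$

2) For (a), let
$$C=\{u\in W:q(u)\le\rho^2\},\qquad q(u)=\int_0^1(1+16x)\,u(x)^2\,dx .$$
Suppose that $u$ solves (3). Then $\|u\|\le\rho$, so $\delta:=\Lambda(u)-m$ lies in $[\delta_0,2\delta_0]$. By the Lagrange multiplier rule,
$$l-mu-PG(u)=\omega(1+16x)u$$
for some $\omega\ge0$, with $\omega=0$ if $q(u)<\rho^2$. By (10),
$$\big(\omega(1+16x)-\delta\big)u(x)=r_u(x).$$
We distinguish three cases.

- If $\omega\ge\delta$, the coefficient of $u$ is at least $16\delta_0x$. Then $|u|\le3\rho/16$ and $q(u)\le\frac{81}{256}\rho^2$. This contradicts $\omega>0$.
- If $\delta/17\le\omega<\delta$, the coefficient vanishes at some $x_0\in(0,1]$. Then $|u(x)|\ge\varepsilon x/(16\omega|x-x_0|)$, so $u\notin L^2(0,1)$.
- If $\omega<\delta/17$, the coefficient has absolute value at most $2\delta_0$. Then $|u(x)|\ge\rho x/2$ and $q(u)\ge\frac{13}{12}\rho^2$, so $u\notin C$.

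Thus there is no solution.

3) For (b), let $\beta=\max(3\delta_0,\sup_V\Lambda)$. Let $X$ be multiplication by $x$ on $W$, and put $A=mI+\beta XP$. A solution $u\in W$ satisfies $Au=l-PG(u)$. Testing with $u$ gives $\|u\|\le R$, because $\|l\|\le2$. By (10),
$$\big(\beta x+m-\Lambda(u)\big)u(x)=r_u(x).$$
If $\Lambda(u)\le m$, then $|u|\le3\varepsilon/\beta\le\rho$, which contradicts (9). If $\Lambda(u)>m$, the coefficient vanishes at a point of $(0,1)$, and again $u\notin L^2(0,1)$. □

Theorems 4.1(c) and 5.1 together give our main result.

**Theorem 5.2** *Let $V$ be a Hilbert space, let $\chi:V\to L^2$ be bounded and linear, and let $m,\alpha>0$. The following statements are equivalent.*

(i) $\alpha\kappa(\chi)^2\le m$.

(ii) *Problem (3) is solvable for all $C$, $f$, $l$, all $A$ satisfying [A] with $p=2$ and constant $m$, and all $j$ satisfying [J] and [J$_\alpha$].*

(iii) *Problem (3) with $A=mI$, $j=j_\alpha$, and $f=0$ is solvable for all loads and all nonempty bounded closed convex sets $C$.*

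(iv) *Problem (3) with $j=j_\alpha$ and $f=0$ is solvable for all loads, all closed subspaces $C$, and all bounded self-adjoint linear operators $A\ge mI$.*

**Remark 5.1** Lemma 5.1 is a version of the central limit theorem for subsequences; compare [2, 6]. The telescoping in Lemma 5.2 is modeled on Lindeberg's replacement method. The use of multiplication by $x$ to exclude critical points comes from Shkarin's counterexample to Rolle's theorem [19]. Lemma 5.2 makes this device available for a prescribed superpotential and an arbitrary $\chi$ with $\kappa>0$.

## 6 Unconstrained problems in a reflexive Banach space. Compactness in measure

If $A$ may be nonlinear, nonexistence occurs without constraints and for an open set of loads. We use the theorem of Lin and Sternfeld [14]: every noncompact bounded closed convex subset of a Banach space admits a Lipschitz self-map $T$ with $\inf\|Tx-x\|>0$.

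Let $\pi_M$ be the projection of $\mathbb R^d$ onto the ball of radius $M$. Define $j_{\alpha,M}\in C^1(\mathbb R^d)$ by $\nabla j_{\alpha,M}=-\alpha\pi_M$ and $j_{\alpha,M}(0)=0$. This function satisfies [J] and [J$_\alpha$].

**Theorem 6.1** *Let $V$ be reflexive, let $\kappa>0$, and let $A_0:V\to V^*$ be monotone and hemicontinuous. There are $\alpha,M>0$ and a monotone hemicontinuous operator $S:V\to V^*$ such that (3) with*
$$A=A_0+S,\qquad j=j_{\alpha,M},\qquad C=V,\qquad f=0$$
*has no solution for any $l$ in a neighborhood of $0$. If $V$ is a Hilbert space and $A_0=mI$ with $m>0$, then every $\alpha$ with $\alpha\kappa^2>m$ can be used.*

*Proof* 1) Apply the Lin–Sternfeld theorem to
$$\Delta=\Big\{t\in\ell^2:t_n\ge0,\ \sum t_n\le1\Big\},$$
and compose the resulting map with the projection onto $\Delta$. We obtain $T:\ell^2\to\Delta$ with Lipschitz constant $L\ge1$ and $|Tt-t|\ge d_0>0$ on $\Delta$.

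In the Hilbert case of the theorem, take the orthonormal sequence $(v_n)$ of Lemma 2.2 with $k=\sqrt{m/\alpha}$. Put $\delta=\alpha\sigma^2-m>0$ and $b=0$.

In the general case, choose $r\in(0,1]$ and $b$ such that $\|A_0v\|\le b$ for $\|v\|\le r$. Take a sequence from Lemma 2.2 and multiply it by $r$. Let $v_n$, $\nu_s$, and $\sigma>0$ refer to the scaled sequence. Put $\delta=\alpha\sigma^2$, with $\alpha$ so large that
$$\varepsilon_0:=\frac{\delta d_0^2}{2L}>4b .$$
We define $\varepsilon_0$ by the same formula in the Hilbert case. In both cases, fix $\theta\in(0,1]$ with $(18\delta+2\alpha)\theta\le\varepsilon_0$.

2) Write $Ut=\sum t_nv_n$ for $t\in\Delta$. We claim that, after passing to a subsequence, there are $M>0$ and a bounded linear map $Q:V\to\ell^2$ such that for all $t,t'\in\Delta$,
$$|QUt-t|\le\theta,\qquad\Big|\int_D\pi_M(\chi Ut)\cdot\chi Ut'\,ds-\sigma^2\langle t,t'\rangle\Big|\le\theta. \tag{11}$$

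Put $a_n=\pi_M(\chi v_n)$ and $b_n=\chi v_n-a_n$. By (Y2),
$$M\|b_n\|_1\to\int_D\int M(|\xi|-M)_+\,d\nu_s\,ds,$$
$$\int_Da_n\cdot\chi v_n\,ds\to\int_D\int\pi_M(\xi)\cdot\xi\,d\nu_s\,ds .$$
As $M\to\infty$, these limits tend to $0$ and $\sigma^2$. Since also $\chi v_k\rightharpoonup0$, we can fix $M$ and a subsequence such that, for $n<k$,
$$M\|b_n\|_1\le\frac\theta{10},\qquad\Big|\int_Da_n\cdot\chi v_n\,ds-\sigma^2\Big|\le\frac\theta2,\qquad\Big|\int_Da_n\cdot\chi v_k\,ds\Big|\le\frac\theta4 .$$
The identity $a_n\cdot\chi v_k-a_k\cdot\chi v_n=a_n\cdot b_k-a_k\cdot b_n$ then shows that $|\int_Da_n\cdot\chi v_k\,ds|\le\theta/2$ for all $n\ne k$.

The function $\sum t_na_n$ takes values in the ball of radius $M$. Hence $e=\pi_M(\chi Ut)-\sum t_na_n$ satisfies $|e|\le2M$ and $|e|\le\sum t_n|b_n|$. Consequently,
$$\Big|\int_De\cdot(a_k+b_k)\,ds\Big|\le3M\sup_n\|b_n\|_1\le\frac{3\theta}{10}.$$
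These estimates give the second inequality in (11).

By (O), we may further assume that $\|\chi v_n-co_n\|_2\le c\theta$ for all $n$, where $c>0$ and $(o_n)$ is orthonormal in $L^2$. By Bessel's inequality, the map $Qv=c^{-1}(\int_D\chi v\cdot o_n\,ds)_n$ is bounded and satisfies the first inequality in (11).

3) The map $Z(t)=t+L^{-1}(t-Tt)$ is monotone and $3$-Lipschitz on $\ell^2$, and $|Z|\le3$ on $\Delta$. Define
$$S_0u=\delta\,Q^*Z(Qu),\qquad Fu=S_0u-\alpha\chi^*\pi_M(\chi u).$$
In the Hilbert case, we add $mu$ to $Fu$. Then $S_0$ is monotone and Lipschitz, and $F$ is Lipschitz.

Let $t\in\Delta$, $\hat u=Ut$, and $v=U(Tt)$. By (11), $\langle S_0\hat u,v-\hat u\rangle$ differs from $\delta\langle Z(t),Tt-t\rangle$ by at most $18\delta\theta$. The remaining part of $\langle F\hat u,v-\hat u\rangle$ differs from $-\delta\langle t,Tt-t\rangle$ by at most $2\alpha\theta$. Therefore
$$\langle F\hat u,v-\hat u\rangle\le-\frac\delta L|Tt-t|^2+(18\delta+2\alpha)\theta\le-\varepsilon_0. \tag{12}$$

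4) The set $K=U(\Delta)$ is convex and lies in the unit ball. It is weakly compact because $v_n\rightharpoonup0$. A reflexive space has an equivalent Gâteaux differentiable norm $\|\cdot\|'$ [15], and we may assume $\|\cdot\|'\ge\|\cdot\|$. Put
$$\Pi(u)=\min_{w\in K}(\|u-w\|')^2 .$$
This function is convex and continuous. Each of its subgradients at $u$ is a subgradient of the squared norm at $u-w$, where $w$ is a minimizer. Hence $\Pi$ is Gâteaux differentiable, and $\Pi'$ is monotone and hemicontinuous. We take $S=S_0+\omega\Pi'$, with $\omega>0$ to be chosen.

Let $u\in V$ and $h=\operatorname{dist}(u,K)$. Choose $\hat u=Ut\in K$ with $\|u-\hat u\|=h$, and let $v=U(Tt)$. By convexity of $\Pi$ and by (12),
$$\langle\Pi'u,v-u\rangle\le-h^2,\qquad\langle Fu,v-u\rangle\le-\varepsilon_0+c'(h+h^2),$$
where $c'$ is independent of $u$. In the general case we also have
$$\langle A_0u,v-u\rangle\le\langle A_0v,v-u\rangle\le b(2+h).$$
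Thus, in both cases, $\|l\|\le\varepsilon_0/4-b$ implies
$$\langle Au-l,v-u\rangle+\varphi(u,v)\le-\frac{\varepsilon_0}2+\Big(c'+\frac{\varepsilon_0}4\Big)h-(\omega-c')h^2 .$$
For large $\omega$ the right-hand side is negative for all $h\ge0$. Hence no $u$ solves (3). □

Theorem 4.1(a), Theorem 6.1, and Lemma 2.1(c) determine the exact form of the compactness assumption in [10, Theorem 6.1].

**Corollary 6.1** *Let $V$ be a reflexive Banach space on which at least one operator satisfies [A]. The following statements are equivalent.*

(i) *$\chi:V\to L^1$ is compact.*

(ii) *Problem (3) is solvable for all data satisfying [A] and [J].*

(iii) *Problem (3) with $C=V$, $f=0$, and $l=0$ is solvable for all $A$ satisfying [A] and all $j=j_{\alpha,M}$.*

## 7 A frictional contact problem with a nonmonotone pressure law

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with disjoint boundary parts $\Gamma_D$ and $\Gamma_C$, where $\Gamma_D$ has positive measure. Let $\mu>0$ and $3\lambda+2\mu>0$. By Korn's inequality,
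$$V=\{v\in H^1(\Omega;\mathbb R^3):v=0\text{ on }\Gamma_D\}$$
is a Hilbert space with scalar product
$$a(u,v)=\int_\Omega\big(2\mu\,\varepsilon(u):\varepsilon(v)+\lambda\operatorname{div}u\operatorname{div}v\big)dx,$$
where $\varepsilon(u)$ is the linearized strain. We consider a material whose stress belongs to
$$2\mu\,\varepsilon(u)+\big(\lambda\operatorname{div}u+\partial j(x,\operatorname{div}u)\big)I .$$

On $\Gamma_C$ we impose the Signorini condition with a measurable gap $g\ge0$ and a slip-dependent friction law as in [10, Sect. 7]. Let the friction superpotential $j_T$ satisfy [J] on $\Gamma_C$, and let the friction coefficient $\mathcal F:[0,\infty)\to[0,\infty)$ be bounded and continuous. Subscripts $N$ and $T$ denote normal and tangential components.

**Problem ($\mathcal P$):** Find $u\in C=\{v\in V:v_N\le g\text{ on }\Gamma_C\}$ such that for all $v\in C$,
$$a(u,v-u)+\int_\Omega j^0(x,\operatorname{div}u;\operatorname{div}(v-u))\,dx+\int_{\Gamma_C}\mathcal F(|u_T|)\,j_T^0(s,u_T;v_T-u_T)\,ds\ge\langle l,v-u\rangle .$$

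Here $A=I$, $m=1$, and $\chi=\operatorname{div}:V\to L^2(\Omega)$.

**Proposition 7.1** *We have $\kappa(\operatorname{div})^2=1/(\lambda+2\mu)$. If $\Omega$ coincides with a half-space near some boundary point outside $\overline{\Gamma_D}$, then*
$$\|\operatorname{div}\|^2\ge\|\operatorname{div}\|_e^2\ge\frac1{\lambda+\mu}.$$

*Proof* For $w\in H_0^1(\Omega;\mathbb R^3)$, integration by parts gives
$$a(w,w)=\mu\|\operatorname{curl}w\|_2^2+(\lambda+2\mu)\|\operatorname{div}w\|_2^2. \tag{13}$$
Let $v_n\rightharpoonup0$ with $a(v_n,v_n)\le1$, and let $\vartheta\in C_c^\infty(\Omega)$ with $0\le\vartheta\le1$. Since $v_n\to0$ in $L^2$ and the energy density is nonnegative, $\limsup a(\vartheta v_n,\vartheta v_n)\le1$. By (13),
$$\limsup\|\min(|\operatorname{div}v_n|,M)\|_2^2\le\frac1{\lambda+2\mu}+M^2\operatorname{meas}\{\vartheta<1\}.$$
The last term can be made arbitrarily small, so $\kappa^2\le1/(\lambda+2\mu)$.

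For the reverse inequality, take $v_n=n^{-2}\nabla(\vartheta\sin nx_1)$ with $\vartheta\not\equiv0$. These fields are curl-free and weakly null, their norms have a positive limit, and their divergences are uniformly bounded. Now (13) gives equality.

For the second assertion, assume that $\Omega=\{x_2>0\}$ near the origin. Define $h_n$ by
$$h_{n,1}+ih_{n,2}=n^{-1/2}e^{in(x_1+ix_2)},\qquad h_{n,3}=0 .$$
The Cauchy–Riemann equations give $\varepsilon(h_n)=\frac12(\operatorname{div}h_n)\operatorname{diag}(1,1,0)$. Hence the energy density equals $(\lambda+\mu)(\operatorname{div}h_n)^2$, where $\operatorname{div}h_n=-2n^{1/2}e^{-nx_2}\sin nx_1$.

Let $v_n$ be $h_n$ times a fixed smooth cutoff that equals $1$ at the origin and has small support. The terms containing derivatives of the cutoff tend to zero in $L^2$. Thus $v_n\rightharpoonup0$, the norms $\|\operatorname{div}v_n\|_2$ have a positive limit, and $\|\operatorname{div}v_n\|_2^2/a(v_n,v_n)\to1/(\lambda+\mu)$. □

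**Theorem 7.1** *If $j$ satisfies [J] and [J$_\alpha$] with $\alpha\le\lambda+2\mu$, then ($\mathcal P$) is solvable for every load. If $\alpha>\lambda+2\mu$, then the inequality in ($\mathcal P$) with $j=j_\alpha$ and $\mathcal F=0$ has no solution for some load and some nonempty bounded closed convex set in place of $C$.*

*Proof* The trace map into $L^2(\Gamma_C;\mathbb R^3)$ is compact. The proof of Lemma 4.1 is unaffected by the bounded, continuous, nonnegative factor $\mathcal F$. Hence the friction integral is a lower order term. The assertions now follow from Proposition 7.1, Theorem 4.1(c), and Theorem 5.1(a). □

For a body with a flat unclamped piece of boundary, the whole range $\lambda+\mu\le\alpha\le\lambda+2\mu$ is out of reach of (1), even if the norm is replaced by the essential norm. The surface modes $h_n$ enlarge both norms, but they concentrate and so do not affect $\kappa$.

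Without friction the problem has an energy that is quasiconvex for $\alpha\le\lambda+2\mu$, and existence then also follows by minimization [1]. The slip-dependent friction term has no potential in general.

## 8 Concluding remarks. An outlook

Under the growth and sign conditions [J], the oscillation constant decides solvability for all data. In a Hilbert space the criterion is (2). If no relaxed monotonicity is imposed, the criterion is $\kappa=0$, and this holds in the reflexive spaces of Corollary 6.1.

Three questions are not settled here. First, the examples of Sect. 5 use a constraint and those of Sect. 6 use a nonlinear operator. We do not know whether (2) is necessary for every $\chi$ when $C=V$, $f=0$, and $A$ is linear. Second, outside Hilbert spaces we have not treated the equality case $\alpha\kappa^2=m$, nor shown that the constant in Theorem 4.1(b) is optimal. Third, the bound $\lambda+2\mu$ in Theorem 7.1 is sharp over all convex constraints, but we have not shown it to be sharp for the Signorini constraint itself.
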